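# A Superlinear Lower Bound on the Size of LP Formulations for the Least Core of Weighted Voting Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove a lower bound on the size of LP formulations that describe the whole least core of a weighted voting game. Tanaka and Matsui gave such a formulation of size $O(nW_+)$, where $n$ is the number of players and $W_+$ is the sum of the integer weights. We show that the factor $n$ cannot be removed. For all fixed $r\ge 16$ and $\gamma>0$ and all large $n$, there is a game with at most $n$ players and $W_+\le n^r$ for which every such formulation has at least $n^{r+1/4-\gamma}$ inequalities. Thus, in the worst case, the exponent of $W_+$ cannot be lowered, and a formulation linear in $W_+$ needs a further factor $n^{1/4-o(1)}$. The bound is unconditional and also holds for knapsack polytopes.

## 1 Introduction

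This paper concerns linear programs for weighted voting games. In such a game every player has a positive integer weight, and a coalition wins when its weight reaches a quota. The *least core* [9] consists of the payoff vectors that maximize the smallest payoff to a winning coalition.

Elkind et al. [1] found a vector in the least core in pseudo polynomial time by the ellipsoid method. Tanaka and Matsui [15] derived from a shortest path problem a linear program of size $O(nW_+)$ whose optimal solutions project exactly onto the least core. It has constraints for every pair of a player and a partial sum of weights. We ask whether size nearly linear in $W_+$ is possible.

The closest lower bounds concern knapsack polytopes with $n$ items. Pokutta and Van Vyve [12] proved the bound $2^{\Omega(\sqrt n)}$. Göös, Jain, and Watson [3] improved it to $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta [11] to $2^{\Omega(n)}$. These constructions use weights exponential in $n$. There $nW_+$ and $W_+$ differ by a logarithmic factor, so they cannot give a bound polynomially larger than $W_+$. Grabisch and Tiwary [6] studied extended formulations of cores for other classes of games.

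Let $\mathrm{xc}(G)$ be the least number of inequalities in a linear system whose solution set projects onto the least core of $G$.

**Theorem 1.** *Fix real numbers $r\ge16$ and $\gamma>0$. For every sufficiently large $n$, there is a weighted voting game $G$ with at most $n$ players and $W_+\le n^r$ such that*
$$\mathrm{xc}(G)\ \ge\ n^{r+1/4-\gamma}\ \ge\ n^{1/4-\gamma}\,W_+ .$$
*The quota of $G$ is $\frac23W_+$, and its least core contains the payoff vector proportional to the weights.*

**Corollary 2.** *Suppose that $\mathrm{xc}(G)=O(n^{c_1}W_+^{c_2})$ for all games, where $c_1,c_2\ge0$. Then $c_1+rc_2\ge r+\frac14$ for every $r\geq16$. In particular $c_2\ge1$. If $c_2=1$ then $c_1\ge\frac14$, and if $c_1=0$ then $c_2\ge\frac{65}{64}$.*

The theorem concerns formulations of the whole least core, such as that of [15]. It does not bound running times, or programs that return only the value or a single vector.

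The players in our games have weights $M+a$ with offsets $|a|=O(U)$. We build inequalities that force a formulation to keep track of a player and a partial sum of offsets. This gives a factor of about $nU$. We hide these inequalities in a chain of $K$ blocks of other players, which forces a further factor $K$. The saving is that $M=O(\sqrt K\,U)$ suffices, because changing $e$ players of the chain costs $\Omega(e^2)$ but moves the sum of offsets by only $O(eU)$. Hence $W_+=O(n\sqrt K\,U)$, and we can take $K$ close to $\sqrt n$.

We compare measures of rectangles in the manner of Razborov [13] and Rothvoß [14]. The argument modulo 1 in Section 4 goes back to Gomory [2]. The partition in Appendix B is a linear-algebraic variant of the density-restoring partitions used in lifting theorems [4]. For general background on the least core, see [5, 8].

## 2 Notations and Definitions

Let $G=[q;w_1,\dots,w_n]$ be a game with player set $N$, and write $x(S)=\sum_{i\in S}x_i$. The least core is the set of $x\ge0$ with $x(N)=1$ and $x(S)\ge1-\varepsilon^*$ whenever $w(S)\ge q$. Here $\varepsilon^*$ is the smallest value for which this set is non-empty.

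In the definition of $\mathrm{xc}$, equations and auxiliary variables are free of charge, and the real coefficients may depend on $G$ in any way. If the optimal solutions of an LP project onto the least core, then fixing its objective value gives such a system. Thus [15] shows that $\mathrm{xc}(G)=O(nW_+)$.

The *nonnegative rank* $\mathrm{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the theorem of Yannakakis [16] in the following form (see [3, Fact 2]). *If a polytope is the projection of a system with $s$ inequalities, then the matrix of slacks of any points of the polytope in any valid inequalities has nonnegative rank at most $s+1$.*

We write $[K]=\{1,\dots,K\}$, and $\|x\|$ is the distance from $x$ to the nearest integer. For a tuple $v$, we denote its sum by $\Sigma v$ and its subtuple on an index set $J$ by $v_J$. In set operations a tuple stands for its set of entries. Intervals such as $[-U,U]$ consist of integers.

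## 3 Construction of Games

### 3.1 From subset sums to the least core

**Lemma 3.** *Let $E$ be a set of items with positive integer weights of total $Z$, and let $0<b<Z$ be an integer. Consider a matrix $(g(T))$. Its columns are sets $T\subseteq E$ of weight $b$, and its rows are affine functions $g$ that are nonnegative on all sets of weight $b$. There is a game $G$ with $|E|+5$ players, $W_+=30Z$ and $q=20Z$ such that $w/W_+$ is in the least core and $\mathrm{xc}(G)\ge\mathrm{rk}_+(g(T))-1$.*

*Proof.* Add players $p_0,\dots,p_4$ of weights $9Z,\ 3Z,\ 7Z,\ 7Z-b,\ 3Z+b$. In a coalition of weight $10Z$, the added players weigh between $9Z$ and $10Z$. So these coalitions are exactly
$$E\cup\{p_0\},\qquad\{p_1,p_2\},\qquad\{p_3,p_4\},\qquad T\cup\{p_1,p_3\}\ \text{ with } w(T)=b.$$
The complements of the first three are winning and cover every player twice. Hence $\varepsilon^*\ge1/3$, and $w/W_+$ attains this value.

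Given $g(T)=g_0+\sum_{i\in T}g_i$, put $z_i=g_i$ for $i\in E$, and let $z$ take the values $-\sum_{i\in E}g_i,\ g_0,\ -g_0,\ 0,\ 0$ on $p_0,\dots,p_4$. Then $z(N)=0$, and $z$ is nonnegative on every coalition of weight $10Z$. Hence $w/W_+-\eta_gz$ is in the least core for a small $\eta_g>0$. Its slack in the inequality of the coalition $N\setminus(T\cup\{p_1,p_3\})$ is $\eta_g\,g(T)$. ∎

### 3.2 The offsets

Fix $r\ge16$ and $0<\delta\le1/50$. Define the constants
$$u=r-\tfrac54,\qquad m=2\lceil u\rceil,\qquad t=\lceil (u+2)/\delta\rceil .$$
Let $k\ge tm(2u+3)$ be an odd integer, and let $\lambda=2^{-k}/(200k^2)$. From now on $n$ is a large parameter, and the game will have at most $8n$ players. Put
$$U=\lceil n^u\rceil,\qquad K=\lceil n^{1/2-\delta}\rceil,\qquad\rho=\lambda/\sqrt K,\qquad M=\lceil50k^2\sqrt K\,\rceil\,U .$$
We will use the estimates
$$U^{1/2}\ge n^{7.3},\qquad\rho n=\Omega(n^{3/4}),\qquad\rho^{-m}=O(\sqrt{nU}).\tag{1}$$

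Let $D\subseteq[-3U,3U]$ be a set of *offsets*, and let $D_0=D\cap[-U,U]$. For a real number $\alpha$ with $\lambda/K\le\alpha\le2\lambda/K$, and for $j\in[k]$ and $d\in[K]$, define
$$\begin{aligned}A_j&=\{a\in D_0:\|\alpha a-2^{-j}\|\le\lambda\},\\ C_d&=\{a\in D_0:\|\alpha(a-d)\|\le\rho\},\\ C_d^+&=\{a\in D:\|\alpha(a-d)\|\le2\rho\}.\end{aligned}$$
The sets $A_j$ are disjoint from each other and from every $C_d^+$. Moreover, $C_d^+\cap C_{d'}^+=\emptyset$ if $|d-d'|>4\sqrt K$.

Let $I$ be an $m$-tuple of distinct elements of $C_d$. A *completion* of $I$ is an $m$-tuple $I'$ of distinct elements of $C_d^+\setminus I$ with $\Sigma I+\Sigma I'=2md$. The pair $(I,I')$ is a *$d$-block*.

A random set $D$ has the following properties, as we verify in Appendix A.

**Lemma 4.** *There are a set $D$ and a set $\mathcal A$ containing at least half of the values $\alpha$ (by measure) such that the following hold for all $\alpha\in\mathcal A$, $j\in[k]$ and $d\in[K]$.*

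- *(a) $|D|\le7n$ and $|D_0|=(1\pm n^{-1/4})2n$. Every integer is the sum of at most $n^{o(1)}\max\{1,n^j/U\}$ tuples of $j$ distinct elements of $D$.*
- *(b) $|A_j|\ge\lambda n$, $|C_d|=(1\pm n^{-1/5})4\rho n$, and $|C_d^+|=O(\rho n)$.*
- *(c) For all but an $O(n^{5/2}/U)$ fraction of $\alpha'\in\mathcal A$, we have $|C_d(\alpha)\cap C_d(\alpha')|\le(1+n^{-1/5})8\rho^2n$.*
- *(d) Every $I$ has $\Omega((\rho n)^m/(\rho U))$ completions. Each offset lies in at most an $n^{o(1)}/(\rho n)$ fraction of them.*

### 3.3 The items

Let $H=10mKM$. Let $\pi_c=\sum_{d\le c}2m(M+d)$, so that $\pi_c\le4mKM$ for $c\in[K]$. There are three kinds of items.

- Each $a\in D$ is an *ordinary item* of weight $M+a$. Thus disjoint $d$-blocks for $d=1,\dots,c$ have total weight $\pi_c$.
- For each $c\in[K]$ there is a *selector* of weight $H-\pi_c$.
- There are *padding items* of weights $1,2,4,\dots,2^{\lfloor\log_2b\rfloor}$, where $b=H+w(D)+2kM$.

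The total weight is $O(nM+K^2M)=O(n^{r-\delta/2})$.

The columns of our matrix are the pairs $(c,X)$ with $c\in[K]$ and $X\subseteq D$. Such a pair stands for the set consisting of $X$, selector $c$, and the unique padding that brings the weight to $b$.

## 4 Valid Inequalities

Call a set of $k$-tuples *pinned* if there are sets $J_1,\dots,J_k$ covering $[k]$, each of size less than $k/2$, such that every $\Sigma v_{J_i}$ is constant on it. The next lemma, proved in Appendix B, supplies the innermost part of our inequalities.

**Lemma 5.** *There are a random variable $L$ and a set of at most $n^\delta$ labels with the following structure. Each value of $L$ assigns a label $\mathrm{lab}(v)$ to every $v\in[-U,U]^k$. For each label and each position $j\in[k]$, it declares some integers* admissible *and some of these* discounted*. Call a tuple admissible if each entry is admissible in its position.*

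- *(a) For the label $\mathrm{lab}(v)$, the tuple $v$ is admissible and has no discounted entry. Every admissible $v'$ with $\Sigma v'=\Sigma v$ has at most one discounted entry.*
- *(b) Every set $V\subseteq[-U,U]^k$ of tuples with a common sum is the union of at most $n^\delta$ pinned sets and a set $V'$, all independent of $L$. For each $v\in V'$, with probability at least $1-n^{-u-2}$, the set $V$ contains a tuple that is admissible for $\mathrm{lab}(v)$ and has a discounted entry.*

A *configuration* $\omega=(\alpha,B_1,\dots,B_K,F)$ consists of $\alpha\in\mathcal A$, a $d$-block $B_d=(I_d,I_d')$ for each $d$, and a set $F\subseteq D\setminus\bigcup_dB_d$. We write $B_{\le c}=B_1\cup\dots\cup B_c$. A pair $(\omega,v)$ is *proper* if the blocks are pairwise disjoint and $v_j\in A_j\setminus F$ for all $j$.

The rows of our matrix are the quadruples $(\omega,L,y,\xi)$ such that $y=\Sigma v$ and $\xi=\mathrm{lab}(v)$ for some proper pair $(\omega,v)$. Fix a row, and call an item of $A_j\setminus F$ *free* if it is admissible for $\xi$ in position $j$.

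Put $R=20k^2K$ and assign the following costs.

- An item of $B_d$ costs $k(2d-1)$.
- Selector $c$ costs $-2mkc^2$, which cancels the cost of $B_{\le c}$.
- A free item costs $R-1$ if it is discounted and $R$ otherwise.
- All other items cost $0$.

Let $h(T)$ be $1-kR$ plus the cost of $T$. A *violation* of $T$ is any one of the following:

- an item of $F\setminus T$;
- an ordinary item of $T$ that is not free, not in $F$ and not in a block;
- a padding item on which $T$ differs from the padding of weight $b-H-w(F)-kM-y$.

The row represents the affine function
$$g(T)=h(T)+n^{3/2}\cdot\#\{\text{violations of }T\}.$$
Only finitely many functions arise, and every entry of the matrix is at most $n^3$.

If $v'\in\prod_j(A_j\setminus F)$ is admissible and $\Sigma v'=y$, then for every $c$,
$$g(c,\ F\cup B_{\le c}\cup v')=1-\#\{\text{discounted entries of }v'\}.\tag{2}$$

**Lemma 6.** *We have $g(T)\ge0$ whenever $w(T)=b$.*

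*Proof.* Since $h\ge-2mkK^3-kR\ge-n^{3/2}$, we may assume that $T$ has no violation. Its selectors, block items and free items then weigh $H+kM+y$ in total, where $|y|\le kU$. Let $f$ be the number of free items in $T$.

Two selectors would be too heavy. If there is no selector, the free items weigh at least $H-\pi_K$. Then $f\ge3mK>k$ and $h(T)>0$. So assume that $c$ is the only selector.

Call an item of $B_d$ a *flip* if $d>c$ and it is in $T$ (sign $+$), or if $d\le c$ and it is not in $T$ (sign $-$). Let $e$ be the number of flips and $\theta$ the sum of their signs. Let $\Delta$ be the sum of $|2d-1-2c|$ over the flips. At most $4m$ items give each odd value in this sum, so $\Delta\ge e^2/(4m)$. The weight equation and the cost are
$$M(\theta+f-k)+\sum_{\text{flips}}\pm a+\sum_{\text{free items of }T}a-y=0,\tag{3}$$
$$h(T)=1+k\Delta+2kc\theta+(f-k)R-\#\{\text{discounted items of }T\}.\tag{4}$$
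From (3),
$$|\theta+f-k|\le\frac{3e+f+k}{50k^2\sqrt K}.\tag{5}$$
Together with $e\le2\sqrt{k\Delta}$, this gives
$$2kK|\theta|\le \frac{e\sqrt K}{8k}+4kK(f+k)\le\frac{\Delta+K}2+4kK(f+k).$$
Therefore
$$h(T)\ge k\Delta/2+f(R-5kK)-kR-5k^2K .$$
The right side is nonnegative if $f>k$ or $\Delta\ge50k^2K$.

In the remaining case $e\le15k^2\sqrt K$, so the right side of (5) is less than $1$. Hence $\theta=k-f$, and the first term of (3) vanishes. Multiply (3) by $\alpha$ and reduce modulo 1. The flips contribute a number of norm at most
$$\alpha(K|\theta|+\Delta)+2\rho e\le132k^2\lambda .$$
Let $f_j$ count the free items of $T$ in $A_j$. Since $\alpha y$ is within $k\lambda$ of $\sum_j2^{-j}$ modulo 1, we obtain
$$\Big\|\sum_j(f_j-1)2^{-j}\Big\|\le132k^2\lambda+2k\lambda<2^{-k}.$$
Thus $\sum_jf_j2^{k-j}\equiv-1\pmod{2^k}$, and this integer has at least $k$ ones in binary. It is a sum of $f\le k$ powers of two, so all $f_j=1$ and $\theta=0$.

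If $\Delta\ge1$, then (4) is positive. If $\Delta=0$, the free items of $T$ form an admissible tuple with sum $y$, and Lemma 5(a) applies. ∎

## 5 Lower Bound

### 5.1 Two measures

Consider the following experiment.

1. Choose $\alpha\in\mathcal A$ uniformly.
2. Independently for each $d$, choose $I_d$ uniformly, and then a uniform completion $I_d'$.
3. Choose a uniform subset $F$ of $D\setminus\bigcup_dB_d$.
4. Independently choose $L$, and uniform $v\in D_0^k$, $c\in[K]$ and a label $\xi'$.

Put $X_c=F\cup B_{\le c}\cup v$. For a set $\mathcal R$ of rows and a set $\mathcal C$ of columns, define
$$\begin{aligned}\mu(\mathcal R\times\mathcal C)&=\Pr[(\omega,v)\text{ proper},\ (\omega,L,\Sigma v,\mathrm{lab}(v))\in\mathcal R,\ (c,X_c)\in\mathcal C],\\ \nu(\mathcal R\times\mathcal C)&=\Pr[(\omega,L,\Sigma v,\xi')\in\mathcal R,\ (c,X_c)\in\mathcal C].\end{aligned}$$
By (2), the entries in the support of $\mu$ equal $1$. Those in the support of $\nu$ have $h\le1$ and $O(\log n)$ violations, so they are at most $n^{3/2+o(1)}$.

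By Lemma 4(b) and (d), a given offset lies in $B_d$ with probability at most $n^{o(1)}/(\rho n)$. Only $O(\sqrt K)$ of the sets $C_{d'}^+$ meet $C_d^+$. So, given any $O(1)$ blocks for each index $d'$,
$$\Pr[B_d\text{ meets one of them}]\le Kn^{o(1)-1}.\tag{6}$$
Since $K^2n^{o(1)-1}=o(1)$, the blocks are disjoint with probability $1-o(1)$. By Lemma 4(b), the total mass of $\mu$ is therefore $\Omega(1)$.

### 5.2 Rectangles without zeros

**Lemma 7.** *If $\mathcal R\times\mathcal C$ contains no zero entry, then*
$$\mu(\mathcal R\times\mathcal C)\le\frac{n^{3\delta+o(1)}}{nUK}+n^{2\delta-2+o(1)}\,\nu(\mathcal R\times\mathcal C).$$

*Proof.* Let $\mathcal E$ be the event that defines $\mu(\mathcal R\times\mathcal C)$. Call a probability *negligible* if it is $O(n^{-2}/U)$. Put
$$\beta=n^2/U^2,\qquad\sigma=n^{-\delta},\qquad\ell=\lceil n^{2\delta}\rceil .$$
For $Y\subseteq D$, an integer $s$, and a uniform $I\in D_0^m$, let
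$$\varphi_c(Y,s)=\Pr_I[\Sigma I=s,\ (c,Y\cup I)\in\mathcal C].$$
An $m$-tuple $I$ of distinct elements of $X\cap D_0$ is *$c$-sensitive in $X$* if $(c,X)\in\mathcal C$ and $\varphi_c(X\setminus I,\Sigma I)\le\beta$. For all $Y$ and $s$,
$$\Pr_I[\Sigma I=s,\ I\cap Y=\emptyset,\ I\text{ is $c$-sensitive in }Y\cup I]\le\beta.\tag{7}$$
Indeed, the left side is zero if $\varphi_c(Y,s)>\beta$, and it is at most $\varphi_c(Y,s)$ otherwise. Without the condition $\Sigma I=s$, the bound becomes $O(n^2/U)$.

Call $X$ *$c$-fragile* if at least a $\sigma$ fraction of $D_0^m$ is $c$-sensitive in $X$.

Step 1 gives the factor $nU$. Steps 2–4 show that subtuples of $v$ are sensitive, and then that blocks are sensitive too. Step 5 turns this into the factor $K$.

**Step 1: $v$ lies in a pinned set.** For $\omega$ with disjoint blocks and an integer $y$, apply Lemma 5(b) to
$$V=\Big\{v'\in\prod_j(A_j\setminus F):\ \Sigma v'=y,\ (c',F\cup B_{\le c'}\cup v')\in\mathcal C\text{ for some }c'\Big\}.$$
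On $\mathcal E$ we have $v\in V$ for $y=\Sigma v$. If $v\in V'$, then by (2) its row has a zero in $\mathcal C$, except with probability $n^{-u-2}$ over $L$. So this part of $\mathcal E$ is negligible. Let $\mathcal Z(\omega)$ be the union of the pinned sets over all $O(U)$ values of $y$.

Consider one pinned set, and let $J_i'=J_i\setminus(J_1\cup\dots\cup J_{i-1})$. Its tuples have distinct entries. Exposing $v_{J_1'},v_{J_2'},\dots$ in turn and using Lemma 4(a), we see that it contains $v$ with probability at most
$$n^{o(1)-\sum_i\min\{u,|J_i'|\}}.$$
At least three of the sets $J_i'$ are non-empty. If two have size at least $u$, the sum in the exponent is at least $2u+1$. Otherwise the sets of size less than $u$ have total size more than $k/2\ge2u+1$. Hence
$$\Pr[v\in\mathcal Z(\omega)]\le n^{\delta+o(1)}/(nU).\tag{8}$$

If all $|J_i|<tm$, then at least $2u+3$ of the sets $J_i'$ are non-empty. All such pinned sets together are negligible. We may therefore assume that, for some $J$ with $tm\le|J|<k/2$, the sum $\Sigma v_J$ lies in a list of at most $n^\delta$ values determined by $(\omega,\Sigma v,J)$.

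For each such $J$, fix $t$ disjoint sets $Q_1,\dots,Q_t\subseteq[k]$, each with $m/2$ elements in $J$ and $m/2$ elements outside $J$. There are $O(1)$ choices of $J$, and we treat each separately.

**Step 2: every $v_{Q_i}$ is sensitive.** Let $Q=Q_i$. Condition on $\omega$, $L$, $c$ and the entries of $v$ outside $Q$. Put $Y=F\cup B_{\le c}\cup v_{[k]\setminus Q}$.

A value $s=\Sigma v_Q$ determines $y=\Sigma v$. Let $p(s)$ be the fraction of labels $\xi$ with $(\omega,L,y,\xi)\in\mathcal R$. The conditional value of $\nu(\mathcal R\times\mathcal C)$ is $\sum_sp(s)\varphi_c(Y,s)$.

Suppose that $\mathcal E$ occurs and $v_Q$ is not $c$-sensitive in $X_c$. Then $p(s)\ge n^{-\delta}$ and $\varphi_c(Y,s)>\beta$. For each $s$, the list allows at most $n^\delta$ values of the pair $(\Sigma v_{Q\cap J},\Sigma v_{Q\setminus J})$. Since $m/2\ge u$, each value has probability at most $n^{o(1)}/U^2$ by Lemma 4(a). So the conditional probability of this case is at most
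$$\sum_s\frac{n^{\delta+o(1)}}{U^2}\cdot\frac{p(s)\varphi_c(Y,s)}{n^{-\delta}\beta}=n^{2\delta-2+o(1)}\sum_sp(s)\varphi_c(Y,s).$$
Averaging gives the second term in the lemma. We may now assume that $v_{Q_1},\dots,v_{Q_t}$ are all $c$-sensitive in $X_c$.

**Step 3: $X_c$ is fragile.** Given $\alpha$, the blocks, $c$ and $v$, every set $X$ satisfies
$$\Pr[\text{proper},\ X_c=X]\le\Pr[F\cup B_{\le c}=X],$$
because $F$ is uniform and a proper $v$ avoids the blocks. The set $F\cup B_{\le c}$ is independent of $v$. Hence the probability that all $t$ subtuples are $c$-sensitive in an $X_c$ that is not $c$-fragile is at most $\sigma^t$. This is negligible.

**Step 4: a recent block is sensitive.** Fix $c\ge\ell$, and call $\{c-\ell+1,\dots,c\}$ the *window*. We claim that the following event is negligible: the pair is proper, $X_c$ is $c$-fragile, and no $I_d$ with $d$ in the window is $c$-sensitive in $X_c$.

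Call $\alpha$ *poor for $(X,d)$* if less than a $\sigma/2$ fraction of $C_d^m$ is $c$-sensitive in $X$. We consider two cases.

*(i) $\alpha$ is poor for $(X_c,d)$ for some $d$ in the window.*

First replace $X_c$ by a uniform subset $X$ of $D$, independent of $\alpha$. The bijection $X\mapsto X\setminus I$, together with (7) and Markov's inequality, gives
$$\Pr[X\text{ is $c$-fragile}]=O(n^{2+\delta}/U).$$

Fix a $c$-fragile $X$ and an index $d$, and let $p$ be the probability that $\alpha$ is poor. Let $f_\alpha$ be the density of the uniform distribution on $C_d^m$ with respect to the uniform distribution on $D_0^m$. In $L^2$ of the latter,
$$\langle f_\alpha,f_{\alpha'}\rangle=\left(\frac{|C_d(\alpha)\cap C_d(\alpha')|\,|D_0|}{|C_d(\alpha)|\,|C_d(\alpha')|}\right)^m .$$
This is always $O(\rho^{-m})$. Apart from the exceptions in Lemma 4(c), it is at most $1+O(n^{-1/5})$.

The function $\mathbb E_\alpha[\mathbf 1_{\alpha\text{ poor}}(1-f_\alpha)]$ has inner product at least $p\sigma/2$ with the indicator of the sensitive tuples. By Cauchy–Schwarz,
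$$p^2\sigma^2/4\le O(p^2n^{-1/5})+O(p\,\rho^{-m}n^{5/2}/U).$$
By (1), $p=O(n^{3+2\delta}U^{-1/2})$. Summing over the window, the probability that $X$ is fragile and $\alpha$ is poor is
$$O(n^{5+5\delta}U^{-3/2})=O(n^{-2.2}/U).\tag{9}$$

We now transfer this bound to $X_c$. Given $\alpha$ and $v$, we have $\Pr[\text{proper},\ X_c=X]\le2^{-|D|}\Phi_\alpha(X)$, where
$$\Phi_\alpha(X)=2^{2mK}\Pr[\text{the blocks are disjoint},\ B_{\le c}\subseteq X,\ B_d\cap X=\emptyset\text{ for all }d>c].$$
For a fixed positive integer $\kappa$, draw $\kappa$ independent sequences of blocks, and let $z$ be the size of their union. Expanding the power and exposing the blocks one at a time, we obtain from (6)
$$\mathbb E_X\,\Phi_\alpha(X)^\kappa\le\mathbb E\,2^{2mK\kappa-z}\le\big(1+2^{2m}Kn^{o(1)-1}\big)^{\kappa K}=O(1).$$
By Hölder's inequality, case (i) has probability at most a constant times the bound (9) raised to the power $1-1/\kappa$. This is negligible for a large constant $\kappa$.

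*(ii) $\alpha$ is not poor for any $d$ in the window.*

Condition on $\alpha$, $v$ and the blocks outside the window. Let $X'$ be the union of $B_{\le c-\ell}$ and a uniform subset of the offsets lying in none of those blocks. In a proper outcome, $X_c$, $v$ and the blocks determine $F$. So for each $X$,
$$\Pr[\text{proper},\ X_c=X,\ \text{no }I_d\text{ is sensitive}]\le\Pr[X'=X]\prod_d\Big(2^{2m}\Pr[B_d\subseteq X,\ I_d\text{ is not sensitive}]\Big).$$
Here $d$ runs over the window, and sensitivity refers to $c$ and $X$.

Call $X$ *balanced* if, for all such $d$ and all values $I$ of $I_d$,
$$2^{2m}\Pr[B_d\subseteq X]\le1+n^{-1/5}\qquad\text{and}\qquad\Pr[I_d'\subseteq X\mid I_d=I]\ge2^{-m-1}.$$
View these two probabilities as functions of $X'$. By Lemma 4(b) and (d), the influence of each offset on them is at most $n^{-3/4+o(1)}$, and the influences sum to at most $2m$. Only $O(K)$ offsets are fixed in $X'$, so their means are within $n^{-1/4+o(1)}$ of $2^{-2m}$ and $2^{-m}$, respectively.

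The bounded differences inequality [10] and a union bound show that $X'$ is unbalanced with probability at most $\exp(-n^{1/3})$. This remains negligible after multiplication by $2^{2m\ell}$.

If $X$ is balanced and $\alpha$ is not poor, each factor in the product is at most
$$1+n^{-1/5}-2^{2m}\cdot\tfrac\sigma2\cdot2^{-m-1}\le1-\sigma .$$
The product is then at most $\exp(-n^\delta)$. This proves the claim.

**Step 5: few values of $c$ survive.** For $c\ge\ell$, let $\mathcal E_c$ be the event that all of the following hold:

- $(\omega,v)$ is proper and $v\in\mathcal Z(\omega)$;
- some $v_Q$ with $|Q|=m$ is $c$-sensitive in $X_c$;
- some $I_d$ with $c-\ell<d\le c$ is $c$-sensitive in $X_c$.

By Steps 1–4, the remaining part of $\mathcal E$ has probability at most
$$\frac\ell K\Pr[v\in\mathcal Z(\omega)]+\frac1K\sum_{c\ge\ell}\Pr[\mathcal E_c],\tag{10}$$
where the first term accounts for $c<\ell$.

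Let $c'\ge c+\ell$. Fix a set $Q$ for $\mathcal E_c$ and an index $d$ for $\mathcal E_{c'}$, so that $d>c$. Modify the experiment so that $F$ is a uniform subset of the offsets outside the blocks other than $B_d$. This changes the probability of each proper outcome by the constant factor $2^{2m}$. Now $B_d$ is independent of the other blocks, $F$ and $v$, given $\alpha$, and $X_c$ does not involve $B_d$.

By (7), the event that $v_Q$ is disjoint from the rest of $X_c$ and $c$-sensitive in $X_c$ has probability $O(n^2/U)$.

Next condition on everything except $B_d$. By Lemma 4, each value of $(I_d,I_d')$ has probability $O(\rho U/(\rho n)^{2m})$, and $I_d'$ has $O((\rho n)^m)$ possible values. Each of these determines $\Sigma I_d$. By (7), it then leaves at most $\beta|D_0|^m$ values of $I_d$ that are disjoint from the rest of $X_{c'}$ and $c'$-sensitive in it. So this second event has conditional probability $O(U\beta\rho^{-m})$.

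Summing over $Q$ and $d$ and using (1), we get
$$K\cdot\Pr[\mathcal E_c\cap\mathcal E_{c'}]=O(n^{5+\delta}U^{-3/2}),$$
which is negligible. Bonferroni's inequality in each residue class modulo $\ell$ gives
$$\sum_c\Pr[\mathcal E_c]\le\ell\Pr[v\in\mathcal Z(\omega)]+\sum_{c'\ge c+\ell}\Pr[\mathcal E_c\cap\mathcal E_{c'}].$$
With (8), the quantity (10) is at most $n^{3\delta+o(1)}/(nUK)$. ∎

### 5.3 Proof of Theorem 1

Write the matrix as a sum of $s$ nonnegative rank-one matrices. We may assume that $s\le n^{r+1}$, since otherwise the bound below already holds. Scale the two vectors of each term to have equal maxima, which are then at most $n^{3/2}$.

Replace all their entries below $n^{-r-3}$ by zero. This lowers each entry of the sum by $o(1)$. Round the other entries down to powers of two.

We obtain $O(s\log^2n)$ rectangles $\mathcal R_i\times\mathcal C_i$ with weights $z_i>0$. Their weighted sum is entrywise at most the matrix, and it is at least $\frac14-o(1)$ on the support of $\mu$. In particular, no rectangle contains a zero entry.

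Keep only the rectangles that meet the support of $\mu$; these have $z_i\le1$. By Lemma 7 and the bound on the entries in the support of $\nu$,
$$\Omega(1)\le\sum_iz_i\,\mu(\mathcal R_i\times\mathcal C_i)\le s\,\frac{n^{3\delta+o(1)}}{nUK}+n^{2\delta-2+o(1)}\cdot n^{3/2+o(1)}.$$
The last term is $o(1)$. Therefore $s\ge n^{r+1/4-4\delta-o(1)}$.

By Lemmas 3 and 6, we obtain a game with at most $8n$ players, $W_+=O(n^{r-\delta/2})$ and $\mathrm{xc}(G)\ge n^{r+1/4-4\delta-o(1)}$. Take $\delta=\min\{\gamma/5,1/50\}$ and replace $n$ by $\lfloor n/8\rfloor$. ∎

Our matrix is also a matrix of slacks for the convex hull of the sets of weight $b$. That polytope is a face of a 0/1 knapsack polytope. So the same bound holds for knapsack polytopes with at most $n$ items whose weights sum to at most $n^r$.

## 6 Conclusion

In this paper, we showed that the least core of a weighted voting game has, in general, no LP formulation of size nearly linear in the total weight. The least exponent $c_1$ (in the sense of an infimum) for which size $O(n^{c_1}W_+)$ always suffices lies between $1/4$ and $1$. Determining it remains open.

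Our games come from a probabilistic argument, and we did not optimize the threshold $r\ge16$. Further work is needed to decide whether the product of the total weights can be exceeded in the same way for non-trivial intersections of several games.

## Appendix A. Proof of Lemma 4

Put each integer of $[-3U,3U]$ into $D$ independently with probability $n/U$.

We use the following case of the theorem of Kim and Vu [7]. Take a $j$-uniform hypergraph on $[-3U,3U]$ with $j$ fixed. Let $E_i$ be $(n/U)^{j-i}$ times the largest number of edges containing a given set of $i$ vertices. Then, with probability $1-n^{-\omega(1)}$, the number of edges inside $D$ is
$$E_0\pm(\log n)^{2j+1}\Big(\max_{i\ge0}E_i\cdot\max_{i\ge1}E_i\Big)^{1/2}.$$

For the $j$-sets with a given sum, $E_i=O(n^{j-i}/U)$ for $i<j$, and $E_j\le1$. Together with the Chernoff bound, this gives (a).

For (b) and (c), let $\alpha$ first be uniform modulo 1. Let $a,a'$ be nonzero integers. Given $\alpha a$, the point $\alpha a'$ is uniform on $|a|/\gcd(a,a')$ equally spaced points. So, for an arc $\Gamma$ of length $|\Gamma|$,
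$$\Pr[\alpha a\in\Gamma,\ \alpha a'\in\Gamma]=|\Gamma|^2\pm\gcd(a,a')/|a| .$$
The error averages to $O(\log^2U/U)$ over $a,a'\in[-U',U']$, for $U'\in\{U,4U\}$.

Hence the fraction of $a\in[-U',U']$ with $\alpha a\in\Gamma$ has variance $O(\log^2U/U)$. The same holds for the fraction with both $\alpha a$ and $\alpha'a$ in $\Gamma$, where $\alpha'$ is independent of $\alpha$.

Apply Chebyshev's inequality with deviation $\rho^2n^{-1/4}$. Restricting $\alpha$ and $\alpha'$ to their actual range multiplies probabilities by $O(K^2)$. So the deviation is exceeded with probability $O(K^4n^{1/2}\log^2U/U)=o(n^{5/2}/U)$.

Only $O(1)$ arcs are needed, because the shift by $d$ changes each count of integers by at most $2K$. For non-exceptional $\alpha$ and $(\alpha,\alpha')$, the Chernoff bound gives (b) and the inequality in (c) with probability $1-n^{-\omega(1)}$. Here we use $\rho^2n=\Omega(\sqrt n)$.

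For (d), fix a non-exceptional $\alpha$, an index $d$, and a tuple $I=(a_1,\dots,a_m)\in[-U,U]^m$ with all $\|\alpha(a_i-d)\|\le\rho$. Consider the hypergraph of $m$-sets with sum $2md-\Sigma I$ among the $O(\rho U)$ integers $a\in[-3U,3U]$ with $\|\alpha(a-d)\|\le2\rho$.

By the pigeonhole principle, $\Omega(\rho U)$ integers $e$ satisfy $|e|\le U/m$ and $\|\alpha e\|\le\rho/m$. Choose $e_1,\dots,e_{m-1}$ among them, and put $e_m=-\sum_{i<m}e_i$. The numbers $2d-a_i+e_i$ form an edge unless two of them coincide, which happens for $O((\rho U)^{m-2})$ choices. Hence
$$E_0=\Theta\big((\rho n)^m/(\rho U)\big),\qquad E_i=O\big(E_0/(\rho n)\big)\quad(1\le i\le m).$$
For $i=m$ this uses $(\rho n)^{m-1}\ge U$.

Apply the Kim–Vu theorem to this hypergraph and to the link of each vertex. It gives $(1+o(1))E_0$ edges inside $D$ and degrees at most $n^{o(1)}E_0/(\rho n)$. Deleting the edges that meet $I$ loses an $o(1)$ fraction. A union bound over $d$ and $I$ gives (d).

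By Markov's inequality, some $D$ satisfies (a), violates (b) or (d) for an $o(1)$ fraction of the values $\alpha$, and violates the inequality in (c) for an $o(n^{5/2}/U)$ fraction of the pairs. Discard those values $\alpha$, together with the values having more than an $n^{5/2}/U$ fraction of violating partners. The rest form $\mathcal A$. ∎

## Appendix B. Proof of Lemma 5

**Digits.** Let $p>2^{k^2}$ be a constant prime. For $a\in[-U,U]$, write $a+U$ in base $kp$ with $h$ digits. Write each digit as $px+x'$ with $0\le x<k$ and $0\le x'<p$. The values $x$ form the *high part* of $a$, and the values $x'$ form $\mathrm{low}(a)\in\mathbb F_p^h$. Choose $p$ so large that $k^{2kh}\le n^{\delta/4}$.

If two $k$-tuples have the same high parts and the same sum, then their low parts have the same sum. This holds because adding $k$ low parts produces no carry in base $kp$.

**Labels.** Call $j$ an *anchor* of $\tau\in\mathbb F_p^k$ if every $J\ni j$ with $\sum_{i\in J}\tau_i=0$ has $|J|>k/2$. In particular, $\tau_j\ne0$. Let $\mathcal T$ be the set of vectors that have an anchor, and choose one anchor for each.

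Put $\eta=\delta/(4k)$, $e=\lceil(u+3)/\eta\rceil$ and $l=ke$. Let $L$ be a uniform linear map from $\mathbb F_p^h$ to $\mathbb F_p^{\mathcal T\times[l]}$. Let $\mathrm{lab}(v)$ consist of the high parts of the $v_j$ and the vectors $L\,\mathrm{low}(v_j)$. There are $O(k^{kh})\le n^\delta$ labels.

Let $W_{\tau,j}$ be the word equal to $\tau_j$ on $\{\tau\}\times[l]$ and to zero elsewhere. An integer $a$ is admissible in position $j$ if it has the high part of $v_j$ and its *deviation*
$$L\,\mathrm{low}(a)-L\,\mathrm{low}(v_j)$$
differs in fewer than $e$ coordinates from zero or from some $W_{\tau,j}$. It is discounted if this holds for a $W_{\tau,j}$ such that $j$ is the chosen anchor of $\tau$.

**Proof of (a).** The entries of $v$ have deviation zero, so they are admissible and not discounted.

Let $v'$ be admissible with $\Sigma v'=\Sigma v$. Its deviations sum to zero. Assign to each entry a word witnessing its admissibility, using a word that witnesses the discount when there is one.

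Suppose that entry $j$ is discounted through $\tau$. Let $J\ni j$ be the set of positions $i$ assigned a nonzero word $W_{\tau,i}$. Since $l=ke$, some coordinate in $\{\tau\}\times[l]$ is free of errors for all $k$ entries. That coordinate gives $\sum_{i\in J}\tau_i=0$, so $|J|>k/2$.

A second discounted entry would use a different $\tau$. It would give a second set of size more than $k/2$ disjoint from $J$, which is impossible.

**Proof of (b).** Split $V$ according to the high parts. Within one class, identify $v$ with the $k\times h$ matrix $\mathrm{low}(v)$. A *flat* with direction $\Lambda\le\mathbb F_p^k$ is a translate of the space of matrices whose columns lie in $\Lambda$.

Choose a flat that maximizes $n^{-\eta\dim\Lambda}$ times the number of remaining tuples in it. Remove these tuples as a *piece* $P$, and repeat. Each piece contains at least an $n^{-\eta k}$ fraction of the remaining tuples, so a class has $O(n^{\delta/4}\log n)$ pieces. By maximality,
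$$\text{every flat whose direction has dimension less than }\dim\Lambda\text{ contains at most }n^{-\eta}|P|\text{ tuples of }P.\tag{11}$$

Suppose first that $\Lambda\cap\mathcal T=\emptyset$. For every $\tau\in\Lambda$ there are sets $J_j\ni j$, $j\in[k]$, of size less than $k/2$ on which $\tau$ sums to zero. There are fewer than $p$ choices of $(J_1,\dots,J_k)$, and $\Lambda$ is not a union of fewer than $p$ proper subspaces. So one choice works for all of $\Lambda$.

On $P$, each digit of $\sum_{i\in J_j}\mathrm{low}(v_i)$ is then constant modulo $p$. Thus $\Sigma v_{J_j}$ takes at most $k^h$ values, and $P$ splits into at most $k^{kh}$ pinned sets. Over all classes and pieces, this gives at most $n^\delta$ pinned sets.

Let $V'$ be the union of the other pieces. Take $v$ in such a piece $P$, and take $\tau\in\Lambda\cap\mathcal T$. For $v'\in P$, the columns of $\Delta(v')=\mathrm{low}(v')-\mathrm{low}(v)$ lie in $\Lambda$.

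Expose the coordinates of $L$ one at a time. Each is given by a uniform vector $x\in\mathbb F_p^h$. Its *target* is $\tau$ if it belongs to $\{\tau\}\times[l]$, and $0$ otherwise.

Maintain a set $P'$, initially $P$. If at least a $1/(2p^k)$ fraction of $v'\in P'$ have $\Delta(v')x$ equal to the target, keep only those. Otherwise leave $P'$ unchanged and record a *failure*. There are $O(1)$ steps, so $|P'|=\Omega(|P|)$ throughout.

The pair $(\Delta(v')x,\Delta(v'')x)$ is uniform on $\Lambda^2$ unless
$$\phi'(\Delta(v'))+\phi''(\Delta(v''))=0$$
for linear forms $\phi',\phi''$ on $\Lambda$, applied to each column and not both zero. If $\phi'\ne0$, then for fixed $v''$ this equation confines $v'$ to a flat with direction $\ker\phi'$. The case $\phi''\ne0$ is symmetric.

By (11), only an $O(n^{-\eta})$ fraction of the pairs in $P'$ are exceptional. So the fraction of $P'$ that hits the target has mean square deviation $O(n^{-\eta})$ from $1/|\Lambda|$. By Chebyshev's inequality, each step fails with conditional probability $O(n^{-\eta})$.

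Hence $e$ or more failures occur with probability $O(n^{-\eta e})\le n^{-u-2}$. Otherwise, take any $v'$ in the final set $P'$. For every $j$, the deviation of $v'_j$ differs from $W_{\tau,j}$ in fewer than $e$ coordinates. So $v'$ is admissible, and its entry at the anchor of $\tau$ is discounted. ∎
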